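# Inventory Control and Pricing with Backlogging and Fixed Ordering Cost: an Exact Condition Guaranteeing Discounted (s, S, p) Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the joint choice of prices and order quantities for one product over an infinite horizon. The model has periodic review, backlogging, a fixed plus linear ordering cost, concave expected revenue and convex inventory cost. Demand is nonnegative and stochastically decreasing in price, and no functional form is imposed on it. Let $R(d)$ be the expected revenue and $M_u(d)$ the mean of the top $1-u$ fraction of the demand distribution, both as functions of the expected demand $d$. Let $a$ bound the cost of carrying one more unit for one period.

We prove that if $R-aM_u$ is concave for every $u$, then a stationary $(s,S,p)$ policy is optimal under both the discounted and the average criterion. This includes the additive and multiplicative models of Chen and Simchi-Levi, and also instances that violate the condition of Huh and Janakiraman. If the concavity condition fails, then for some linear inventory cost with carrying rate $a$, some uniform shift of prices and some fixed cost, no $(s,S,p)$ policy is discount optimal. The same converse holds for average profit when the demands have positive densities on a common support $(0,B)$, $B\le\infty$.

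## 1 Introduction

A firm that changes its price changes more than its average sales. At a very high price almost nobody buys, at a very low price almost the whole market does, and sales may be hardest to predict in between. Price can therefore alter the spread and the shape of the demand distribution. A firm that also pays a fixed cost for each replenishment needs to know whether a simple ordering rule remains optimal under such effects.

The rule in question is the $(s,S,p)$ policy. Stock is raised to $S$ whenever it has fallen to $s$ or below, and the price is a function of the stock level. For a fixed price the theory goes back to Scarf [16], Veinott [18] and Zheng [19]; see the survey by Perera and Sethi [13]. For pricing without a fixed cost, Federgruen and Heching [7] established the optimality of base stock list price policies. Richer demand models without a fixed cost were treated by Feng, Luo and Zhang [8], Feng and Shanthikumar [9] and Bensoussan, Xie and Yan [3]. Lost sales models with a fixed cost appear in Chen, Ray and Song [6] and Song, Ray and Boyaci [17].

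Chen and Simchi-Levi [4, 5] analyzed the backlogging model with a fixed cost and demand $\alpha d+\beta$. Here $d$ is the expected demand at the chosen price, and the law of $(\alpha,\beta)$ does not depend on the price. They proved in [5] that a stationary $(s,S,p)$ policy is optimal over an infinite horizon, for discounted and for average profit. Their tool, symmetric $k$-concavity, relies on demand being affine in $d$.

Two later results are closest to ours. Feng and Chen [10] gave an algorithmic proof of average optimality for general price dependent demand, under hypotheses on the single period profit. Huh and Janakiraman [11] proved discounted optimality when the maximal single period profit is quasi-concave and a pathwise comparison between ending inventories holds. We recall their condition in Section 2. It also covers lost sales and some nonconvex costs, which we do not consider. These results give sufficient conditions, and they do not determine the demand models for which the conclusion of [5] is true.

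Here we determine those models. We keep concave revenue and convex inventory cost, and we assume that demand is nonnegative and stochastically decreasing in price. Call a demand model *$a$-regular* if $R-aM_u$ is concave for every $u\in[0,1)$. Equivalently, the optimal newsvendor profit with holding cost $a$ is concave in the expected demand, whatever the backlog penalty. We prove the following.

- If the model is $a$-regular and the marginal carrying cost, interest included, is at most $a$, then a stationary $(s,S,p)$ policy is optimal for every fixed cost and under both criteria (Theorems 5.1 and 6.1).
- If the model is not $a$-regular, then discounted optimality fails for some linear inventory cost with carrying rate $a$, some uniform price shift and some fixed cost (Theorem 5.2). Average optimality fails as well if the demands have positive densities on a common support $(0,B)$ (Theorem 6.2).

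The demand of [5] is $a$-regular for every $a$. Any model with strongly concave revenue and quantiles of uniformly bounded curvature is $a$-regular for small $a$. Example 1 is a regular instance in which the single period profit is not concave and the condition of [11] fails.

The main difficulty is that our condition involves the carrying cost of one period, whereas a surplus unit may be carried for many periods. We therefore do not propagate concavity through the dynamic program. We instead subtract from the value function the slope of its own concave envelope. This cancels the accumulated carrying cost and leaves a single period problem.

Section 2 gives the model and the definition of regularity. Section 3 treats the single period problem and constructs the candidate policy. Section 4 bounds its value function between two concave functions and derives the optimality equation. Sections 5 and 6 contain the optimality theorems and their converses, and Section 7 concludes.

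## 2 The Model

As in [5], prices are indexed by expected demand. The firm chooses $d\in[\underline d,\bar d]$, where $0\le\underline d\le\bar d$ and $\bar d>0$, and charges the price $P(d)$. The function $P$ is continuous and strictly decreasing. The firm then faces a random demand $D_d$, and its expected revenue is $R(d)=dP(d)$.

**Assumption 1** *$D_d\ge0$, $E D_d=d$, and $D_d$ is stochastically nondecreasing in $d$.*

Let $q(u,d)=\inf\{x:\Pr(D_d\le x)\ge u\}$ for $0<u<1$. This function is nondecreasing in both arguments, so $\int_0^1|q(u,d)-q(u,d')|\,du=|d-d'|$.

Period $t$ begins with inventory level $x_t$. The firm raises it at once to $y_t\ge x_t$ and pays $k\delta(y_t-x_t)+c(y_t-x_t)$. Here $k,c\ge0$, $\delta(0)=0$, and $\delta(v)=1$ for $v>0$. The firm then chooses $d_t$. Demand is $q(U_t,d_t)$, where the $U_t$ are independent and uniform on $(0,1)$. Shortages are backlogged, so $x_{t+1}=y_t-q(U_t,d_t)$, and the cost $h(x_{t+1})$ is charged. A policy may use the whole past, and its order quantities must have finite expectations.

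For $0<\gamma\le1$ and $x_1=x$, the expected profit over $T$ periods is

$$V_T(x)=E\sum_{t=1}^T\gamma^{t-1}\big(R(d_t)-k\delta(y_t-x_t)-c(y_t-x_t)-h(x_{t+1})\big).\tag{1}$$

The discounted criterion is $\limsup_T V_T(x)$ with $\gamma<1$. The average criterion is $\limsup_T V_T(x)/T$ with $\gamma=1$. A policy is *optimal* if it maximizes the criterion for every $x$.

A *stationary $(s,S,p)$ policy* is given by numbers $s\le S$ and a Borel function $\mathbf d$. It sets $y_t=S$ if $x_t\le s$ and $y_t=x_t$ otherwise, and it uses $d_t=\mathbf d(y_t)$.

We remove the variable ordering cost in the usual way. Put

$$h^\gamma(x)=h(x)+(1-\gamma)cx,\qquad \hat R(d)=R(d)-cd,$$

$$H(y,d)=\hat R(d)-Eh^\gamma(y-D_d),\qquad Q(y)=\max_d H(y,d).$$

Rearranging (1) gives

$$V_T(x)=cx+\Pi_T(x)-\gamma^Tc\,Ex_{T+1},\qquad \Pi_T(x):=E\sum_{t=1}^T\gamma^{t-1}\big(H(y_t,d_t)-k\delta(y_t-x_t)\big).\tag{2}$$

**Assumption 2** *$R$ is concave and $h$ is convex. Moreover, $h^\gamma(x)\to\infty$ as $|x|\to\infty$, and $Eh(y-D_{\bar d})$ is finite for every $y$.*

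Both assumptions are in force throughout. By dominated convergence, $H$ is continuous. By Jensen's inequality, $H(y,d)\to-\infty$ as $|y|\to\infty$, uniformly in $d$. We fix a maximizer $y^*$ of $Q$ and write $Q^*=Q(y^*)$.

The *carrying rate* is the supremum of the slopes of $h^\gamma$, a number in $(0,\infty]$. If holding a unit costs $h_+$ per period, the carrying rate is $h_++(1-\gamma)c$.

**Definition 2.1** *For $0\le u<1$, the tail mean of demand is*

$$M_u(d)=\frac1{1-u}\int_u^1q(v,d)\,dv.$$

**Definition 2.2** *For $0<a<\infty$, the demand model is $a$-regular if $R-aM_u$ is concave for every $u\in[0,1)$. It is $\infty$-regular if it is $a$-regular for every finite $a$.*

The tail mean is also called the conditional value-at-risk. For $0<u<1$ it satisfies

$$M_u(d)=\min_y\Big\{y+\frac{E(D_d-y)^+}{1-u}\Big\},\tag{3}$$

and the minimizers are the $u$-quantiles of $D_d$, that is, the points of $[q(u,d),q(u+,d)]$. See Rockafellar and Uryasev [14].

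**Lemma 1**

*(a) An $a$-regular model is $a'$-regular for $0<a'\le a$. Regularity is unaffected by adding a linear function to $R$.*

*(b) A model is $\infty$-regular if and only if every $M_u$ is convex. This is the case when $D_d=\alpha d+\beta$.*

*(c) Let $a<\infty$. If $R(d)-aq(u,d)$ is concave in $d$ for every $u$, the model is $a$-regular. In particular, it is $a$-regular if $\partial^2q/\partial d^2\ge-L$ and $R''\le-aL$ for some constant $L$.*

*(d) Let $h^\gamma(x)=ax^++bx^-$ with $0<a,b<\infty$, and put $u=b/(a+b)$. Then*

$$\max_yH(y,d)=\hat R(d)+ad-aM_u(d),$$

*and the maximizers are the $u$-quantiles of $D_d$.*

**Proof.** For (a), $R-a'M_u$ is a convex combination of $R$ and $R-aM_u$ when $a$ is finite. For the equivalence in (b), divide $R-aM_u$ by $a$ and let $a\to\infty$; the other direction is immediate. If $D_d=\alpha d+\beta$, the expression minimized in (3) is jointly convex in $(y,d)$, so $M_u$ is convex. Part (c) follows by averaging over quantiles. Part (d) follows from (3) and the identity $Eh^\gamma(y-D_d)=a(y-d)+(a+b)E(D_d-y)^+$. ∎

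Convexity of all tail means is the quantile form of *stochastic linearity in midpoint*, a notion due to Feng and Shanthikumar [9]. Regularity with finite $a$ is weaker, because curvature of the revenue can offset concavity of the tail means.

In our notation, the condition of Huh and Janakiraman [11] has two parts. First, $Q$ must be quasi-concave. Second, for all $y^*\le y<y'$ and all $d'$, there must be a $d$ such that

$$H(y,d)\ge H(y',d')\quad\text{and}\quad y-D_d\le\max\{y'-D_{d'},\,y^*\}\ \text{ for every realization.}\tag{4}$$

**Example 1** Let $1\le d\le8$, $P(d)=10-d$ and $c=4$. Let $D_d$ equal $d^2/10$ or $2d-d^2/10$, each with probability $1/2$. Demand is then most variable at intermediate prices. We have

$$M_u(d)=d+\min\{1,u/(1-u)\}\,(d-d^2/10),$$

so the model is $a$-regular exactly when $a\le10$. Take $h^\gamma(x)=5x^++40x^-$, so that our theorems apply.

When $y$ lies strictly between the two demand values, $\partial^2H/\partial d^2=5/2$. Hence $H$ is not concave.

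By Lemma 1(d), $\max_yH(y,d)=d-d^2/2$, and the only maximizer of $Q$ is $y^*=1.9$. Take $y'=9.6$, $d'=8$ and $y=8.1$. Then $H(y',d')=-24$ and $y'-D_{d'}\le3.2$. However the demands are coupled, the second inequality in (4) requires $8.1-d^2/10\le3.2$, that is, $d\ge7$. For such $d$ we have $\hat R(d)\le-7$, and a shortage of at least one unit occurs with probability $1/2$. Thus $H(y,d)\le-27$, and (4) fails.

## 3 Preliminaries

In this section and the next, the model is $a$-regular and the carrying rate is at most $a$, where $0<a\le\infty$. Regularity enters only through the following single period result.

**Lemma 2** *Let $F$ be a convex function on $\mathbb R$ whose slopes are at most $a$. Suppose that $F(x)\to\infty$ as $|x|\to\infty$ and that $EF(y-D_{\bar d})<\infty$ for all $y$. For a real number $m$, put*

$$J(y,d)=\hat R(d)+md-EF(y-D_d).$$

*Then $\max_dJ(y,d)$ is quasi-concave in $y$.*

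**Proof.** Like $H$, the function $J$ is continuous and tends to $-\infty$ as $|y|\to\infty$, uniformly in $d$. Let $N(d)=\min_yEF(y-D_d)$. We first show that $\hat R-N$ is concave.

Suppose that $F$ is Lipschitz. We may then take $a$ finite. Fix $d_0$, and let $y_0$ attain $N(d_0)$, so that

$$EF'_-(y_0-D_{d_0})\le0\le EF'_+(y_0-D_{d_0}).$$

A suitable fixed convex combination of $F'_-$ and $F'_+$, evaluated at $y_0-q(u,d_0)$, therefore gives a subgradient $\xi(u)$ with $\int_0^1\xi(u)\,du=0$. The function $\xi$ is bounded, nonincreasing and at most $a$.

It follows that $w=1-\xi/a$ is a bounded nondecreasing probability density on $(0,1)$. Hence $w(v)=\int_{[0,v]}(1-u)^{-1}\nu(du)$ almost everywhere, for some probability measure $\nu$ on $[0,1)$. This is the mixture representation familiar from spectral risk measures [1]. By Fubini's theorem,

$$\hat R(d)-a\int_0^1w(v)q(v,d)\,dv=\int\big(\hat R(d)-aM_u(d)\big)\,\nu(du),\tag{5}$$

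which is concave in $d$ by regularity.

For all $y$ and $d$, the subgradient inequality and $\int\xi=0$ give

$$EF(y-D_d)\ge N(d_0)-\int_0^1\xi(u)\big(q(u,d)-q(u,d_0)\big)\,du.$$

Substitute $\xi=a(1-w)$. We find that $\hat R(d)-N(d)$ is at most the function (5) plus an affine function of $d$, with equality at $d_0$. Since $d_0$ is arbitrary, $\hat R-N$ is a pointwise minimum of concave functions and is concave.

For general $F$ and large $n$, let $F_n$ agree with $F$ on $[-n,n]$ and continue along supporting lines outside this interval. Then $F_n$ is Lipschitz, satisfies the hypotheses, and increases to $F$. For fixed $d$, the functions $EF_n(y-D_d)$ converge uniformly on compact sets by Dini's theorem, and their minimizers stay in a compact set. Their minima therefore converge to $N(d)$, and concavity passes to the limit.

Now suppose that $y_0<y<y_1$ and that, for some $d_0,d_1$ and $C$,

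$$J(y_0,d_0)\ge C,\qquad J(y_1,d_1)\ge C,\qquad \max_dJ(y,d)<C.$$

Let $I$ be the closed interval with endpoints $d_0$ and $d_1$, and define

$$I_-=\{d\in I:\max_{y'\le y}J(y',d)\ge C\},\qquad I_+=\{d\in I:\max_{y'\ge y}J(y',d)\ge C\}.$$

Both sets are closed and nonempty. They cover $I$, because $\max_{y'}J(y',d)=\hat R(d)+md-N(d)$ is concave. They are disjoint, because $J(\cdot,d)$ is concave and $J(y,d)<C$. This contradicts the connectedness of $I$. ∎

Taking $F=h^\gamma$ and $m=0$ shows that $Q$ is quasi-concave. For $s\le y^*$, define

$$r(s)=\max\{y:Q(y)\ge Q(s)\}.$$

Then $Q(r(s))=Q(s)$. Moreover, $Q\le Q(s)$ to the left of $s$, $Q\ge Q(s)$ on $[s,r(s)]$, and $Q<Q(s)$ to the right of $r(s)$.

We next construct the candidate value function. The recursion is the one used in [5, 19], indexed here by the reorder point. Let

$$\mathcal Tf(y)=\max_d\{H(y,d)+\gamma Ef(y-D_d)\}.$$

Since demand is nonnegative, $\mathcal Tf(y)$ depends only on the values of $f$ on $(-\infty,y]$.

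One case needs separate care, namely the average criterion when the firm can stop demand altogether. Put $g_0=\max_yH(y,0)$ if $\gamma=1$ and $\underline d=0$. Put $g_0=-\infty$ in all other cases.

**Lemma 3** *For any real $s$ with $Q(s)>g_0$, let $\phi_{s,0}=0$ and $\phi_{s,n+1}(x)=\mathcal T\phi_{s,n}(\max\{x,s\})-Q(s)$. Then $\phi_{s,n}(x)$ converges to a limit $\phi_s(x)$ that is jointly continuous in $(s,x)$ and satisfies*

$$\phi_s(x)=0\ \text{ for }x\le s,\qquad\phi_s(x)=\mathcal T\phi_s(x)-Q(s)\ \text{ for }x\ge s.\tag{6}$$

**Proof.** By induction, $\phi_{s,n}(x)$ is jointly continuous and vanishes for $x\le s$. Fix a compact set $\mathcal K\subset\{s:Q(s)>g_0\}$ and $z\ge\max\mathcal K$. It suffices to prove uniform convergence for $s\in\mathcal K$ and $x\le z$. If $\gamma<1$, this holds because the recursion is a contraction in the supremum norm.

Let $\gamma=1$, and put $\mu(d)=E\min\{D_d,1\}$. This function is nondecreasing, and it is positive for $d>0$. Start at $x>s$, place no orders, and let $\tau$ be the number of periods until the level is at most $s$. The demands before period $\tau$ sum to less than $x-s$. Hence, under every pricing rule,

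$$E\sum_{t=1}^{\tau}\mu(d_t)\le x-s+1.\tag{7}$$

By compactness there are $C,\eta>0$ such that, for all $s\in\mathcal K$, $y\in[\min\mathcal K,z]$ and $d$,

$$H(y,d)-Q(s)\le C\mu(d)-\eta,\qquad H(y,\bar d)-Q(s)\ge-C\mu(\bar d).$$

When $\underline d=0$, the first inequality for small $d$ uses $Q(s)>g_0$.

Backward induction gives

$$\phi_{s,n+j}(x)=\max E\Big\{\sum_{t=1}^{\min\{\tau,n\}}\big(H(x_t,d_t)-Q(s)\big)+\phi_{s,j}(x_{n+1})\mathbf 1_{\{\tau>n\}}\Big\},\tag{8}$$

where the maximum is over pricing rules. Put $L=C(z-\min\mathcal K+1)$. By (7), the expected sum in (8) is at most $L-\eta n\Pr(\tau>n)$ under every rule. It is at least $-L$ under the rule $d_t=\bar d$. Taking $j=0$ shows that $|\phi_{s,n}|\le L$ on $(-\infty,z]$ for all $n$.

Consequently, for any $j$, a maximizing rule in (8) has $\Pr(\tau>n)\le3L/(\eta n)$. Use the maximizing rule for $(n,j)$ in the problem for $(n,0)$, and conversely. This gives $|\phi_{s,n+j}(x)-\phi_{s,n}(x)|\le3L^2/(\eta n)$, which proves uniform convergence. ∎

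The following comparison principle will be used several times.

**Lemma 4** *Let $r<z$ and $g$ be such that $Q<g$ on $(r,z]$. Let $f_1,f_2$ be bounded and continuous on $(-\infty,z]$, with $f_1\le f_2$ on $(-\infty,r]$. Suppose that*

$$f_1(y)\le\mathcal Tf_1(y)-g\qquad\text{and}\qquad f_2(y)\ge\mathcal Tf_2(y)-g$$

*at every $y\in(r,z]$ where $f_1(y)>f_2(y)$. Then $f_1\le f_2$ on $(-\infty,z]$.*

**Proof.** Otherwise $f_1-f_2$ has a positive maximum $\Delta$, with a smallest maximizer $y\in(r,z]$. If $d$ attains $\mathcal Tf_1(y)$, then

$$\Delta\le\gamma E(f_1-f_2)(y-D_d).$$

By the choice of $y$, this forces $\gamma=1$ and $D_d=0$ almost surely. But then $f_1(y)\le H(y,d)+f_1(y)-g<f_1(y)$, a contradiction. ∎

Let $\Sigma=\{s\le y^*:Q(s)>g_0\}$. This set is either empty or an interval with right endpoint $y^*$. For $s\in\Sigma$, put

$$\kappa(s)=\max_{s\le x\le r(s)}\phi_s(x).$$

**Lemma 5**

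*(a) Let $s\in\Sigma$ and $r=r(s)$. Then $\phi_s\ge0$ on $(-\infty,r]$. Also $\phi_s\le\kappa(s)$ and $\phi_r\le0$ everywhere.*

*(b) Either $\kappa(s)=k$ for some $s\in\Sigma$, or else $\gamma=1$, $\underline d=0$ and $\kappa(s)<k$ for all $s\in\Sigma$.*

**Proof.** (a) Since $Q\ge Q(s)$ on $[s,r]$, induction gives $\phi_{s,n}\ge0$ on $(-\infty,r]$. Every constant function $f\ge0$ satisfies $f\ge\mathcal Tf-Q(s)$ to the right of $r$. The two upper bounds therefore follow from Lemma 4.

(b) By (a), $\kappa(s)$ is the maximum of $\phi_s$ over any compact interval containing $[s,r(s)]$. The intervals $[s,r(s)]$ are nested, so Lemma 3 shows that $\kappa$ is continuous. If $\Sigma$ is nonempty, induction gives $\phi_{y^*,n}\le0$, and hence $\kappa(y^*)=0$. Thus either $\kappa$ takes the value $k$, or $\kappa<k$ throughout $\Sigma$.

Finally, (a) and (6) give $\kappa(s)\ge\phi_s(y^*)\ge Q^*-Q(s)$. So $\kappa$ is unbounded when $g_0=-\infty$. ∎

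## 4 Bounds

Fix $s\in\Sigma$ with $\kappa(s)=k$, and write $r=r(s)$ and $g=Q(s)=Q(r)$. Choose $S\in[s,r]$ with $\phi_s(S)=k$. Let $\mathbf d(y)$ be the largest maximizer in $\mathcal T\phi_s(y)$. This function is upper semicontinuous and hence Borel. We call $(s,S,\mathbf d)$ the *candidate policy*.

We must show that ordering never pays above $s$. To do so, we compare $\phi_s$ with $\phi_r$. The latter is the best profit, relative to $g$ per period, that can be earned while surplus stock is sold down to level $r$.

The next lemma is the main step. Its proof shows that a concave envelope is a subsolution and then applies comparison, a scheme that Alvarez, Lasry and Lions [2] used for elliptic equations.

**Lemma 6** *The function $\phi_r$ is concave and nonincreasing.*

**Proof.** Fix $z>r$. Let $\hat\phi$ be zero on $(-\infty,r]$, and let it be the least concave majorant of $\phi_r$ on $[r,z]$. Recall that $\phi_r$ is continuous, nonpositive, and zero on $(-\infty,r]$. Hence $\hat\phi$ is continuous, concave and nonincreasing on $(-\infty,z]$, and it equals $\phi_r$ at $r$ and at $z$.

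Let $y$ be a point with $\hat\phi(y)>\phi_r(y)$. There are points $r\le y_0<y<y_1\le z$ such that $\hat\phi=\phi_r$ at $y_0$ and $y_1$, and $\hat\phi$ is affine on $[y_0,y_1]$. Denote its slope there by $-\theta$, where $\theta\ge0$. Define

$$F(x)=h^\gamma(x)-\gamma\hat\phi(x)-\theta x\qquad\text{for }x\le y_1.$$

This function is convex and tends to $\infty$ as $x\to-\infty$. Its largest slope is

$$F'_-(y_1)=(h^\gamma)'_-(y_1)+\gamma\theta-\theta\le a.$$

Continue $F$ linearly to the right of $y_1$, with a finite positive slope between $F'_-(y_1)$ and $a$. The resulting function satisfies the hypotheses of Lemma 2.

Since $D_d\ge0$ and $ED_d=d$, we have for every $x\le y_1$

$$\mathcal T\hat\phi(x)+\theta x=\max_d\{\hat R(d)+\theta d-EF(x-D_d)\}.$$

By Lemma 2, the left side is quasi-concave on $[y_0,y_1]$. At the endpoints $y_i$, $i=0,1$, we have

$$\mathcal T\hat\phi(y_i)+\theta y_i\ \ge\ \mathcal T\phi_r(y_i)+\theta y_i\ =\ g+\hat\phi(y_i)+\theta y_i\ =\ g+\hat\phi(y)+\theta y.$$

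Quasi-concavity therefore gives $\hat\phi(y)\le\mathcal T\hat\phi(y)-g$.

Lemma 4, with $f_1=\hat\phi$ and $f_2=\phi_r$, now yields $\hat\phi\le\phi_r$. Thus $\phi_r=\hat\phi$ on $(-\infty,z]$, and $z$ was arbitrary. ∎

**Lemma 7** *For every $x$,*

$$\phi_r(x)\le\phi_s(x)\le\phi_r(x)+k.\tag{9}$$

*If $\gamma<1$, then also $\phi_r(x)\ge-(Q^*-Q(x))/(1-\gamma)$.*

**Proof.** On $(-\infty,r]$, (9) reads $0\le\phi_s\le k$, which holds by Lemma 5(a). To the right of $r$, both $\phi_r$ and $\phi_s$ satisfy $f=\mathcal Tf-g$. There we also have

$$\mathcal T(\phi_r+k)-g=\phi_r+\gamma k\le\phi_r+k.$$

Two applications of Lemma 4 give (9).

The last assertion is trivial for $x\le r$. For $x>r$, monotonicity of $\phi_r$ gives $\phi_r(x)\ge Q(x)-g+\gamma\phi_r(x)$, and $g\le Q^*$. ∎

Thus $\phi_s$ lies within a fixed distance of a concave function. A property of this kind was used by Lu, Song and Yang [12] to analyze heuristics. Here the distance is small enough to give exact optimality.

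**Theorem 4.1** *For every $x$,*

$$\phi_s(x)+g=\max_{y\ge x,\ d}\big\{-k\delta(y-x)+H(y,d)+\gamma E\phi_s(y-D_d)\big\},\tag{10}$$

*and the candidate policy attains the maximum.*

**Proof.** Put $O=\mathcal T\phi_s-g$. Then $O=Q-g\le0$ on $(-\infty,s]$, and $O=\phi_s$ on $[s,\infty)$. By Lemma 5(a), $O\le k=O(S)$.

If $x\le s$, every choice of $y$ gives $O(y)-k\delta(y-x)\le0=\phi_s(x)$. Equality holds at $y=S$, since $S>s$ whenever $k>0$.

If $s<x<y$, Lemmas 6 and 7 give

$$O(y)-k=\phi_s(y)-k\le\phi_r(y)\le\phi_r(x)\le\phi_s(x)=O(x).$$

So $y=x$ attains the maximum. ∎

## 5 Discounted Profit Case

In this section $0<\gamma<1$.

**Theorem 5.1** *Suppose that Assumptions 1 and 2 hold, the model is $a$-regular, and the carrying rate is at most $a$, where $0<a\le\infty$. Then, for every $k\ge0$, a stationary $(s,S,p)$ policy is optimal for the discounted criterion.*

**Proof.** The candidate policy exists by Lemma 5(b). Consider an arbitrary policy. Since $Ex_{T+1}\ge x-T\bar d$, identity (2) gives

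$$\limsup_TV_T(x)\le cx+\limsup_T\Pi_T(x).$$

If $\sum_t\gamma^{t-1}E(Q^*-Q(y_t))=\infty$, the right side is $-\infty$. So suppose that this series converges. By Lemmas 5, 6 and 7,

$$k\ge\phi_s(x_t)\ge\phi_r(x_t)\ge\phi_r(y_t)\ge-\frac{Q^*-Q(y_t)}{1-\gamma}.$$

Hence $\phi_s(x_t)$ is integrable and $\gamma^TE\phi_s(x_{T+1})\to0$. Applying (10) in each period and summing gives

$$\Pi_T(x)\le g\sum_{t=1}^T\gamma^{t-1}+\phi_s(x)-\gamma^TE\phi_s(x_{T+1}).\tag{11}$$

No policy therefore earns more than $cx+\phi_s(x)+g/(1-\gamma)$.

Under the candidate policy, (11) is an equality and $s\le y_t\le\max\{x,S\}$. The terminal terms in (2) and (11) tend to zero, so the bound is attained. ∎

We turn to the converse. Keep the demand distributions, $P$ and $c$ fixed. The *linear instance* $(a,b,m)$ has $h^\gamma(x)=ax^++bx^-$ and prices $P(d)+m$. The shift $m$ changes the unit margin and does not affect regularity.

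In such an instance we write $H$ for the single period profit without the shift, and we put

$$H_m(y,d)=H(y,d)+md,\qquad Q_m(y)=\max_dH_m(y,d),\qquad Q_m^*=\max_yQ_m(y).$$

None of these depends on $\gamma$.

**Lemma 8** *Suppose that the model is not $a$-regular, where $0<a<\infty$. Then there are $b>0$, $m_0$ and $y_1<y_2$ with the following properties.*

*(a) Both $y_1$ and $y_2$ maximize $Q_{m_0}$, and no point between them does.*

*(b) For $m>m_0$, every maximizer of $Q_m$ is at least $y_2$.*

**Proof.** Failure of concavity gives two prices that tie for the best single period profit. We must choose $b$ so that these prices call for different stock levels.

For $0\le u\le1$, define

$$K(u,d)=a\int_u^1q(v,d)\,dv-(1-u)\hat R(d).$$

This function is jointly continuous, concave in $u$, and zero at $u=1$. By hypothesis, $K(u_0,\cdot)$ is not convex for some $u_0<1$. It therefore exceeds its convex envelope at some point $d_0$.

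Let $\Gamma(u)$ be the value at $d_0$ of the convex envelope of $K(u,\cdot)$. Thus

$$\Gamma(u)=\min\{(1-\lambda)K(u,d')+\lambda K(u,d''):\ 0\le\lambda\le1,\ (1-\lambda)d'+\lambda d''=d_0\}.$$

The function $\Gamma$ is continuous and concave on $[0,1]$. Hence $e(u)=K(u,d_0)-\Gamma(u)$ is absolutely continuous, with $e(u_0)>0=e(1)$. Between $u_0$ and the next zero of $e$, we have $e'<0$ on a set of positive measure. We can therefore fix $u\in(u_0,1)$ such that $e(u)>0$, $e'(u)<0$, and both $K(\cdot,d_0)$ and $\Gamma$ are differentiable at $u$.

Let $(d_1,d_2)$ be the maximal open interval around $d_0$ on which $K(u,\cdot)$ exceeds its convex envelope. The envelope is affine on $[d_1,d_2]$, with slope $\ell$ say, and it equals $K(u,\cdot)$ at $d_1$ and $d_2$. Write $d_0=(1-\lambda)d_1+\lambda d_2$ with $0<\lambda<1$.

The concave function $(1-\lambda)K(\cdot,d_1)+\lambda K(\cdot,d_2)$ lies above $\Gamma$ and touches it at $u$. Each of its supergradients at $u$ is thus a supergradient of $\Gamma$, and so equals $\Gamma'(u)$. It follows that both concave summands are differentiable at $u$. Equivalently, $y_i=q(u,d_i)$ is the only $u$-quantile of $D_{d_i}$, for $i=1,2$. Differentiating gives

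$$0>e'(u)=a\big[(1-\lambda)y_1+\lambda y_2-q(u,d_0)\big]+\big[\hat R(d_0)-(1-\lambda)\hat R(d_1)-\lambda\hat R(d_2)\big].$$

The second bracket is nonnegative, so the first is negative. Since $y_1\le q(u,d_0)\le y_2$, we conclude that $y_1<y_2$.

Put $b=au/(1-u)$ and $m_0=\ell/(1-u)-a$. By Lemma 1(d),

$$\max_yH_m(y,d)=-\frac{K(u,d)-\ell d}{1-u}+(m-m_0)d.\tag{12}$$

The maximizers of $Q_m$ are the $u$-quantiles of $D_d$ for those $d$ that maximize (12).

For $m=m_0$, both $d_1$ and $d_2$ maximize (12), and no point between them does. By Assumption 1, every $u$-quantile of $D_d$ is at most $y_1$ if $d\le d_1$, and at least $y_2$ if $d\ge d_2$. This proves (a).

For $m>m_0$, every $d<d_2$ gives a strictly smaller value of (12) than $d_2$ does. This proves (b). ∎

**Theorem 5.2** *Suppose that Assumption 1 holds, $R$ is concave, and the model is not $a$-regular, where $0<a<\infty$. Then there are $b>0$ and $m$ with the following property. For every $\gamma\in(0,1)$ and all sufficiently small $k>0$, no stationary $(s,S,p)$ policy is optimal in the linear instance $(a,b,m)$.*

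**Proof.** Take $b$, $m=m_0$, $y_1$ and $y_2$ from Lemma 8. Fix $x_0\in(y_1,y_2)$, and let

$$0<k<(1-\gamma)\big(Q_m^*-Q_m(x_0)\big).$$

Suppose that a stationary $(s,S,p)$ policy is optimal. All policies considered below keep $y_t$ bounded, so by (2) they can be compared through $\lim_T\Pi_T$.

Starting at $x_0$, ordering up to $y_2$ in every period, with the best single period price, earns at least $(Q_m^*-k)/(1-\gamma)$. Not ordering in the first period earns at most $Q_m(x_0)+\gamma Q_m^*/(1-\gamma)$, which is smaller. So the policy orders at $x_0$, and hence at every lower level. Its value on $(-\infty,x_0]$ is therefore a constant

$$v\le Q_m^*/(1-\gamma)-k.$$

Now start at $y_1$, place no order, use the best single period price, and follow the policy from then on. This earns $Q_m^*+\gamma v$. Optimality requires $v\ge Q_m^*+\gamma v$, which contradicts the bound on $v$. ∎

Theorems 5.1 and 5.2 together give the characterization.

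**Corollary 1** *Let Assumption 1 hold and let $R$ be concave. Fix $c\ge0$, $\gamma\in(0,1)$ and $a\in(0,\infty]$. The following are equivalent.*

*(i) The model is $a$-regular.*

*(ii) A stationary $(s,S,p)$ policy is optimal for every $k\ge0$, every uniform shift of prices, and every $h$ that satisfies Assumption 2 and has carrying rate at most $a$.*

*In particular, (ii) holds without any bound on the carrying rate if and only if every tail mean $M_u$ is convex.*

Regularity involves every $u$ because the backlog penalty is unrestricted. For location-scale demand and a bounded marginal backlog cost, one value of $u$ is enough. This is useful when the noise is unbounded.

**Proposition 1** *Let Assumptions 1 and 2 hold with $\gamma<1$. Suppose that $D_d=d+\sigma(d)\epsilon$, where $\sigma\ge0$ and $E\epsilon=0$, and that the slopes of $h^\gamma$ lie in a bounded interval $[-b,a]$. Define $\bar u$ by*

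$$\frac1{1-\bar u}=1+\frac ba+\frac1{1-\gamma}.$$

*If $R-aM_{\bar u}$ is concave, then a stationary $(s,S,p)$ policy is optimal for every $k\ge0$.*

**Proof.** The proof of Theorem 5.1 uses regularity only to show that (5) is concave. It does so for $F=h^\gamma$ and for the functions $F$ in Lemma 6.

Put $L=a/(1-\gamma)$. Since $a+\gamma L=L$, induction shows that $\phi_{r,n}(x)+Lx$ is nondecreasing. Hence $\theta\le L$ in Lemma 6, and all the functions $F$ in question have slopes in $[-b-L,a]$. The densities $w$ in (5) are therefore bounded by $1/(1-\bar u)$.

Let $q_\epsilon$ be the quantile function of $\epsilon$. Both $w$ and $q_\epsilon$ are nondecreasing, $\int q_\epsilon=0$, and $0\le w\le1/(1-\bar u)$. It follows that

$$0\le\int_0^1w(v)q_\epsilon(v)\,dv\le\frac1{1-\bar u}\int_{\bar u}^1q_\epsilon(v)\,dv.$$

So (5) is a convex combination of the concave functions $\hat R(d)-ad$ and $\hat R(d)-aM_{\bar u}(d)$, with weights that do not depend on $d$. ∎

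## 6 Average Profit Case

In this section $\gamma=1$. Once $Q$ is known to be quasi-concave, average optimality follows along the lines of Zheng [19] and Feng and Chen [10]. We give a proof for our setting, which allows continuous inventory levels and a price at which demand vanishes.

**Theorem 6.1** *Suppose that Assumptions 1 and 2 hold, the model is $a$-regular, and the carrying rate is at most $a$, where $0<a\le\infty$. Then, for every $k\ge0$, a stationary $(s,S,p)$ policy is optimal for the average criterion.*

**Proof.** We first control the terminal term in (2). Choose an integer $j$ so large that $h(x)+(c/j)x$ is bounded below. Then $H(y,d)\le C+(c/j)(y-d)$ for some constant $C$. In each of the last $j$ periods of a horizon $T>j$, we have $E(y_t-d_t)=Ex_{t+1}\le Ex_{T+1}+j\bar d$. Hence every policy satisfies

$$V_T(x)\le cx+\Pi_{T-j}(x)+jC+cj\bar d.\tag{13}$$

In particular, no policy has average profit above $Q^*$.

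Next let $s\in\Sigma$ satisfy $\kappa(s)\le k$. Define $\psi=\phi_s$ on $(-\infty,r(s)]$ and $\psi=k$ to the right of $r(s)$. By Lemma 5(a), $0\le\psi\le k$. For all $y$ and $d$,

$$H(y,d)+E\psi(y-D_d)\le Q(s)+\psi(y).$$

Indeed, this follows from (6) on $[s,r(s)]$, and from $Q(y)\le Q(s)$ elsewhere. We also have $\psi(y)-k\delta(y-x)\le\psi(x)$ for $y\ge x$. Summing over periods gives $\Pi_T(x)\le TQ(s)+k$. By (13), no policy has average profit above $Q(s)$.

Suppose that $\kappa(s)=k$ for some $s\in\Sigma$. By Theorem 4.1, the candidate policy satisfies (11) with equality. Under this policy $\phi_s(x_t)$ and $Ex_t$ are bounded, so its average profit is $Q(s)$. It is therefore optimal.

Otherwise, Lemma 5(b) gives $\underline d=0$ and $\kappa<k$ on $\Sigma$. If $\Sigma$ is nonempty, then $\inf_\Sigma Q=g_0$. If it is empty, then $Q^*=g_0$. In both cases no policy has average profit above $g_0$.

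Let $y_0$ maximize $H(\cdot,0)$. Take $s=S=y_0$, with $\mathbf d(y_0)=0$ and $\mathbf d(y)=\bar d$ for $y>y_0$. By (7), this policy reaches $y_0$ in finite expected time. It orders at most once and then earns $g_0$ in every period, so it is optimal. ∎

The average criterion ignores levels that are not visited in the long run. For the converse we therefore add a condition on the support of demand.

**Theorem 6.2** *Suppose that Assumption 1 holds, $R$ is concave, and the model is not $a$-regular, where $0<a<\infty$. Suppose also that, for some $B\in(0,\infty]$, every $D_d$ has a density that is positive on $(0,B)$ and zero elsewhere. Then there are $b>0$, $m$ and $k>0$ such that no stationary $(s,S,p)$ policy is average optimal in the linear instance $(a,b,m)$.*

**Proof.** The density condition implies $\underline d>0$. Take $b,m_0,y_1,y_2$ from Lemma 8, and fix $x_0\in(y_1,y_2)$. Put

$$A(m)=\max_{y\le x_0}Q_m(y),\qquad Z=(-\infty,0]\cup\{x_0\}\cup[B,\infty).$$

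The maximizers of $Q_{m_0}$ are quantiles of demand, so they lie in $(0,B)$. Thus the closed set $Z$ contains none of them. We also have $|Q_m-Q_{m_0}|\le\bar d\,|m-m_0|$. Using Lemma 8(b), we can choose $m_1>m_0$ close to $m_0$, and then $k>0$ small, so that

$$\max_ZQ_m<Q_m^*-2k\ \text{ for }m_0\le m\le m_1,\qquad A(m_1)<Q_{m_1}^*-k.\tag{14}$$

Let $g(m)$ be the supremum of the average profit over all policies, starting from level $0$. Ordering up to a maximizer of $Q_m$ in every period shows that $g(m)\ge Q_m^*-k$, and (13) gives $g(m)\le Q_m^*$. The function $g$ is Lipschitz with constant $\bar d$. Suppose, for a contradiction, that for each $m\in[m_0,m_1]$ some stationary $(s,S,p)$ policy attains $g(m)$.

By a *cycle* we mean a run of $\tau\ge1$ periods without ordering. It starts at a fixed level and ends at a stopping time, and all its periods begin in some bounded set of levels. By (7), $E\tau<\infty$. The *surplus* of the cycle is

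$$E\sum_{t=1}^{\tau}\big(H_m(y_t,d_t)-g(m)\big).$$

The firm can repeat a cycle forever, after first waiting, if necessary, for the inventory to fall below its starting level. By the renewal reward theorem [15], the resulting average profit is $g(m)+(\text{surplus}-k)/E\tau$. Hence no cycle has surplus above $k$. The cycle of the optimal $(s,S,p)$ policy, which starts at $S$, has surplus exactly $k$. This cycle has two further properties.

(i) *Almost surely, none of its periods begins in the open set $\{Q_m<g(m)-k\}$.* From such a period onward the expected surplus is negative, because what follows that period is either empty or a cycle. So the first period is not of this kind. If a later period were of this kind with positive probability, stopping just before the first such period would raise the surplus above $k$.

(ii) *Almost surely, it does not end in the open set $\{Q_m>g(m)\}$.* Otherwise, adding one more period there, at the best single period price, would raise the surplus above $k$.

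By (14), the set in (i) contains $Z$. Hence $0<S<B$, and almost surely every period of the cycle begins at a positive level.

Since the surplus is positive, $g(m)<Q_m^*$. Thus $A(m_0)-g(m_0)>0$, whereas (14) gives $A(m_1)-g(m_1)<0$. By continuity we can fix $m\in[m_0,m_1]$ with

$$0<A(m)-g(m)<\frac{k\,\mu(\underline d)}{x_0+1}.$$

Consider the optimal $(s,S,p)$ policy for this $m$. If $S\le x_0$, then (7) gives $E\tau\le(x_0+1)/\mu(\underline d)$. The surplus is then at most $(A(m)-g(m))E\tau<k$, which is impossible. Hence $x_0<S<B$, and the level after the first period has a positive density on $(0,S)$.

If $s<x_0$, then for every neighborhood of $x_0$, the cycle has a second period beginning in that neighborhood with positive probability. This contradicts (i).

If $s\ge x_0$, the cycle ends whenever the level falls into $(0,x_0)$. The open set $\{Q_m>g(m)\}$ meets this interval, because $A(m)>g(m)$ and the set is disjoint from $Z$. This contradicts (ii). ∎

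## 7 Concluding Remarks

Chen and Simchi-Levi [5] proved the optimality of stationary $(s,S,p)$ policies for demand that is affine in its mean. We have shown that, with concave revenue and nonnegative, stochastically monotone demand, affinity can be replaced by concavity of $R-aM_u$ for all $u$. Here $a$ bounds the marginal carrying cost of a single period.

For discounted profit, this condition is necessary and sufficient for the conclusion to hold over all fixed costs, all uniform price shifts and all convex inventory costs with carrying rate at most $a$. For average profit it is sufficient, and we have proved it necessary under the density condition of Theorem 6.2.

The necessity statements concern these families of instances. A particular instance may have an optimal $(s,S,p)$ policy even though its demand model is not regular. We have not characterized average optimality for demand with arbitrary support. We have also not treated lost sales, where the revenue itself depends on the stock level.
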